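\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SC}{\mathrm{SC}}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Parameter of the Path-Unblanketed Set Rule\\ in Metric Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic weighted-tournament rule, or C2 rule, elects a candidate from pairwise vote counts alone.
Lin and Wang [2026] proved that every election has a $\sqrt2$-path-unblanketed candidate, which gives a C2 rule with metric distortion at most $1+2\sqrt2$.
For five or six candidates, they lowered the parameter $\sqrt2$ to about $1.1673$.
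We show that $\sqrt2$ is optimal when the number of candidates is unrestricted.
For every $1\le\lambda<\sqrt2$, we construct a finite profile of rankings in which every candidate fails the underlying condition of Charikar et al.~[EC 2025] with parameter $\lambda$ against some rival, even if each inequality in the condition may use all admissible proxies.
We also determine the rate of convergence.
When the rule uses the smallest feasible parameter for each election, its distortion on $m$ candidates is $1+2\sqrt2-\Theta(1/m)$, however ties are broken.
The lower bounds concern this rule and this condition, rather than all C2 rules.
No proof requires a computer.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In metric voting, a voter's cost for a candidate is the distance between them in an unknown metric space, and her ballot lists the candidates from nearest to farthest \cite{ABEPS}.
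The \emph{distortion} of a rule is the largest factor by which the total cost of its winner can exceed that of the best candidate.
A deterministic rule that reads the ballots can achieve distortion $3$, and no less \cite{ABEPS,GHS,KK}.

A \emph{weighted-tournament rule}, or \emph{C2 rule}, sees only the share $w_{ab}$ of ballots that place $a$ above $b$, for each pair $a,b$.
The guarantee for deterministic C2 rules has fallen from $5$ \cite{ABEPS} to $2+\sqrt5$ \cite{MW}, then to $3.9312$ \cite{CRTW}, and then to $1+2\sqrt2\approx3.8284$ \cite{LW}.
The last two bounds rest on one sufficient condition, due to Charikar et al.~\cite{CRTW}.
It shows that a candidate $j$ costs at most $1+2\lambda$ times as much as a rival $i$ by comparing $j$ with an \emph{admissible proxy}, which is either $i$ or a candidate with enough support against $i$.
Lin and Wang~\cite{LW} verify the condition through a directed path from $j$ to the proxy, and call $j$ \emph{$\lambda$-path-unblanketed} if such a path exists for every rival.
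They proved that such a candidate always exists for $\lambda=\sqrt2$.

Their work leaves several reasons to expect a smaller parameter to suffice.
With five or six candidates, their computer-assisted analysis reaches $\lambda\approx1.1673$.
Their lower bound of $3.1828$ for all deterministic C2 rules excludes only parameters below about $1.0914$.
Their tight example for $\lambda=\sqrt2$ has two candidates and disappears when the parameter is lowered.
Finally, their existence proof never uses the fact that the weights come from rankings.
They propose exploiting this fact, and combining several proxies, as two routes to a better bound.

We determine the best possible parameter, with the weights required to come from rankings and with the number of candidates taken into account.

\subsection{Our Contributions}

Our main result is that $\sqrt2$ cannot be replaced by a smaller constant.
For every $1\le\lambda<\sqrt2$, we give a finite preference profile with no $\lambda$-path-unblanketed candidate (Section~\ref{sec:lower}).
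Therefore, no property of pairwise frequencies induced by rankings can improve the constant in the existence theorem.
The profile also defeats the full condition of Charikar et al., even when each of its inequalities may use whichever admissible proxy is most favorable.
Thus, $1+2\sqrt2$ is exactly the best general guarantee that this condition can certify.

The construction places the candidates in three groups that form a majority cycle.
Six explicit rankings fix the comparisons among $21$ anchor candidates.
We then insert candidates between the anchors, making most comparisons between neighbors almost unanimous.
An almost unanimous comparison has few admissible proxies, and one partition of the candidates defeats all of them.

We also obtain a lower bound on actual distortion.
Call a rule \emph{adaptive} if it finds the smallest $\lambda\ge1$ for which the given election has a $\lambda$-path-unblanketed candidate, and elects such a candidate.
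On $m\ge2$ candidates, every adaptive rule has distortion between
\[
    1+2\sqrt2-\frac{36}{m}
    \qquad\text{and}\qquad
    1+2\sqrt2-\frac{1}{40m}.
\]
The upper bound (Section~\ref{sec:upper}) slightly improves that of Lin and Wang for each $m\ge7$.
More importantly, it shows that our construction has optimal size up to a constant factor.

This upper bound needs the weights to come from rankings.
For matrices satisfying only $w_{ab}+w_{ba}=1$ and $0\le w_{ab}\le1$, twelve candidates already force the parameter $\sqrt2$ (Section~\ref{sec:lp}).
The linear programs of Lin and Wang range over these matrices, so they cannot improve on $1+2\sqrt2$ for any $m\ge12$.
We also show that their bound of about $3.3346$ for five or six candidates is the best those programs can give.

None of these results is a lower bound for arbitrary C2 rules.
A different way of comparing social costs may still give distortion below $1+2\sqrt2$.

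\subsection{Additional Related Work}

Charikar et al.~\cite{CRTW} first separated deterministic C2 rules from distortion $3$, using a five-cycle with geometrically increasing weights.
The five-candidate matrix in Section~\ref{sec:lp} borrows this pattern.
Their sufficient condition is also used by Cai et al.~\cite{CGRW} to analyze rules with bounded randomness.
Our six rankings use the classical device of McGarvey~\cite{McG}, in which a ranking and its near reversal cancel on all but a few pairs.
Our upper bound builds on the last-admissible-edge map and the cyclic expansion argument of Lin and Wang~\cite{LW}.

Randomized C2 rules have optimal distortion $3$ \cite{GKM,CRWW}, and Cai et al.~\cite{CFHRWY} determined the optimum for randomized rules that see aggregate rankings of three or four candidates.
Ye~\cite{Ye} proved a limitation similar in spirit to ours: choosing the parameters of a mixture of veto and maximal lotteries separately for each profile does not improve its distortion of $\frac52$.

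\section{Preliminaries}\label{sec:preliminaries}

A preference profile $\sigma$ assigns a strict ranking of a set $C$ of $m$ candidates to each voter in a finite set $V$.
For $a\ne b$, let $w_{ab}$ be the fraction of voters ranking $a$ above $b$.
With $w_{aa}=\frac12$, these numbers form the weighted tournament $W=W(\sigma)$.
A pseudo-metric $d$ on $V\cup C$ is \emph{consistent} with $\sigma$ if $d(v,a)\le d(v,b)$ whenever $v$ ranks $a$ above $b$.
The social cost of $c$ is $\SC(c,d)=\sum_{v\in V}d(v,c)$.
A deterministic C2 rule maps $W$ to a winner.
It has distortion at most $\alpha$ if the winner costs at most $\alpha\min_c\SC(c,d)$ for all profiles and all consistent $d$.

It will be convenient to read the weights as directed lengths.
Define
\[
    \ell(a,b)=w_{ba}\quad(a\ne b),\qquad \ell(a,a)=0,
\]
so that $\ell(a,b)$ is small when almost everyone prefers $a$ to $b$.
For distinct candidates, $\ell(a,b)+\ell(b,a)=1$.
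A voter who prefers $c$ to $a$ must prefer $b$ to $a$ or $c$ to $b$, which gives the triangle inequality
\begin{equation}
    \ell(a,c)\le\ell(a,b)+\ell(b,c).
    \label{eq:triangle}
\end{equation}

All parameters $\lambda$ below satisfy $\lambda\ge1$.
For distinct $i,j$, the set of \emph{$\lambda$-admissible proxies} for $(i,j)$ is
\[
    K_\lambda(i,j)=\{i\}\cup\{k\in C\setminus\{i,j\}:w_{ij}\le\lambda w_{ki}\}.
\]

\begin{lemma}[{\cite[Corollary~4.3]{CRTW}}, as used in \cite{LW}]\label{lem:crtw}
Suppose that some $k\in K_\lambda(i,j)$ satisfies
\[
    \min_{a\in I}w_{aj}\le\lambda\max_{b\in J}\max\{w_{bi},w_{bk}\}
\]
for every partition $C=I\sqcup J$ with $i,k\in I$ and $j\in J$.
Then $\SC(j,d)\le(1+2\lambda)\SC(i,d)$ for every consistent $d$.
\end{lemma}

Let $G_\lambda(j,k)$ be the digraph on $C$ whose arcs are the pairs $a\to b$ with $w_{bj}\le\lambda w_{ak}$.
A pair $(i,j)$ of distinct candidates is \emph{$\lambda$-bad} if there is no $k\in K_\lambda(i,j)$ with a path from $j$ to $k$ in $G_\lambda(j,k)$.
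A candidate $j$ is \emph{$\lambda$-path-unblanketed} if no pair $(i,j)$ is $\lambda$-bad.
We denote the set of these candidates by $P_\lambda(W)$.
A path from $j$ to $k$ has an arc from $J$ to $I$ in every partition of Lemma~\ref{lem:crtw}.
Hence a pair that is not bad satisfies the hypothesis of that lemma, and each member of $P_\lambda(W)$ costs at most $1+2\lambda$ times the optimum \cite[Lemma~2]{LW}.

The set $P_\lambda(W)$ grows with $\lambda$, is defined by weak inequalities, and is nonempty at $\lambda=\sqrt2$ \cite[Theorem~1]{LW}.
The minimum in the following definition therefore exists.

\begin{definition}[Adaptive rules]
Let $\lambda(W)=\min\{\lambda\ge1:P_\lambda(W)\ne\varnothing\}$, and let $\lambda_m$ be the supremum of $\lambda(W(\sigma))$ over profiles with $m$ candidates.
A deterministic C2 rule is \emph{adaptive} if it always elects a member of $P_{\lambda(W)}(W)$.
\end{definition}

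Since $\lambda(W)$ is a ratio of two entries of $W$, it can be found in polynomial time.
Our examples establish the following strong form of failure.

\begin{definition}[Blocked pairs]
A pair $(i,j)$ of distinct candidates is \emph{$\lambda$-blocked} if there is a partition $C=I\sqcup J$ with $K_\lambda(i,j)\subseteq I$ and $j\in J$ such that
\begin{equation}
    \min_{a\in I}w_{aj}>\lambda\max_{b\in J}\ \max_{k\in K_\lambda(i,j)}w_{bk}.
    \label{eq:blocked}
\end{equation}
In this case, we also call the candidate $j$ $\lambda$-blocked.
\end{definition}

For a blocked pair, a single partition defeats all admissible proxies at once.
In particular, the pair fails the hypothesis of Lemma~\ref{lem:crtw} and is $\lambda$-bad.
It remains blocked when $\lambda$ decreases.

\section{Lower Bound for Proxy Comparisons}\label{sec:lower}

We construct an election in which no candidate passes the test below a prescribed parameter $\mu$, and those who pass at $\mu$ are as costly as Lemma~\ref{lem:crtw} permits.

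\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $m\ge15N+7$ be integers, and let $\mu$ be rational with
\begin{equation}
    1\le\mu<\sqrt2-\frac{2-\sqrt2}{N}.
    \label{eq:mu}
\end{equation}
There are a finite profile on $m$ candidates and a nonempty set $S\subset C$ such that:
\begin{enumerate}
    \item every candidate outside $S$ is $\mu$-blocked, and $P_\mu(W)=S$;
    \item every candidate is $\lambda$-blocked for all $1\le\lambda<\mu$;
    \item in some consistent pseudo-metric on the line, the optimal cost is positive and every member of $S$ costs exactly $1+2\mu$ times the optimum.
\end{enumerate}
\end{theorem}

The construction uses four constants:
\[
    q=\sqrt2-1,\qquad
    p=\frac{1-q}{2},\qquad
    \delta=1-2q,\qquad
    \gamma=\frac{3q-1}{2}.
\]
They are approximately $0.414$, $0.293$, $0.172$, and $0.121$, and satisfy
\begin{gather}
    3\delta+4\gamma=1,\qquad \delta+2\gamma=q,\qquad \delta+\gamma=p,
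    \label{eq:sums}\\
    \frac{1-q}{q}=\frac{q}{p}=\frac{1}{1-p}=\frac{1-\delta}{1-q}=\sqrt2.
    \label{eq:ratios}
\end{gather}
We work with probability distributions over rankings and pass to a finite electorate at the end.

\subsection{A Profile with Six Rankings}

Write $t_r$ for the candidate at \emph{position} $t$ in \emph{group} $r\in\mathbb Z_3$.
A pair is \emph{forward} if it has the form $(x_r,t_r)$ with $x<t$, or the form $(x_r,t_{r+1})$.
For any two distinct candidates, exactly one of the two ordered pairs is forward.

We start with the $21$ \emph{anchors} $t_r$, where $t\in\{0,1,\ldots,6\}$.
Define the lists
\begin{align*}
    A_r&=(0_r,1_r,2_r,3_r,4_r,5_r,6_r),\\
    B_r&=(6_r,5_r,4_r,3_r,2_r,0_r,1_r),\\
    X_r&=(4_r,5_r,6_r,0_{r+1},1_{r+1},2_{r+1},3_{r+1}),\\
    Y_r&=(3_{r+1},2_{r+1},1_{r+1},6_r,0_{r+1},5_r,4_r),\\
    Z_r&=(6_r,5_r,3_{r+1},0_{r+1},4_r,2_{r+1},1_{r+1}).
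\end{align*}
Concatenating them gives the following rankings, written from best to worst.
Their probabilities sum to one by \eqref{eq:sums}.
\begin{center}
\begin{tabular}{lcccccc}
    \toprule
    ranking & $B_0A_1A_2$ & $B_1A_2A_0$ & $B_2A_0A_1$ & $X_0X_1X_2$ & $Y_2Y_1Y_0$ & $Z_2Z_1Z_0$\\
    \midrule
    probability & $\delta$ & $\delta$ & $\delta$ & $2\gamma$ & $\gamma$ & $\gamma$\\
    \bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:anchors}
Every forward pair of anchors has length $q$, with the following exceptions for each $r$:
\begin{align*}
    \ell(0_r,1_r)&=\gamma,\qquad \ell(0_r,2_r)=p,\qquad \ell(6_r,0_{r+1})=\delta,\\
    \ell(4_r,t_{r+1})&=p\qquad\text{for }t\in\{1,2\},\\
    \ell(x_r,t_{r+1})&=p\qquad\text{for }x\in\{5,6\},\ t\in\{0,1,2,3\},\ (x,t)\ne(6,0).
\end{align*}
\end{lemma}

\begin{proof}
The length of $(a,b)$ is the probability that the ranking \emph{reverses} it by placing $b$ above $a$.
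Among the first three rankings, a pair $(x_r,t_{r+1})$ is reversed only by the one beginning with $B_{r+1}$.
A forward pair inside group $r$ is reversed only by the one beginning with $B_r$, except that $(0_r,1_r)$ is reversed by none.
These rankings therefore contribute zero to the pairs $(0_r,1_r)$ and $\delta$ to all other forward pairs.

The lists $X_r,Y_r,Z_r$ contain the same seven anchors, which we call a block.
The last two rankings order the blocks oppositely to the fourth.
The last three rankings thus contribute $2\gamma$ to any pair in different blocks.

Inside a block, $X_r$ reverses no forward pair, and $Y_r$ reverses all of them except $(6_r,0_{r+1})$.
The forward pairs that $Z_r$ does not reverse are exactly those in
\[
    \{5_r,6_r\}\times\{0_{r+1},1_{r+1},2_{r+1},3_{r+1}\}
    \quad\text{or}\quad
    \{4_r,0_{r+1}\}\times\{1_{r+1},2_{r+1}\}.
\]
Hence the last three rankings contribute zero to $(6_r,0_{r+1})$, $\gamma$ to the other eleven displayed pairs, and $2\gamma$ to the remaining forward pairs.
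Adding the contributions and using \eqref{eq:sums} proves the lemma.
\end{proof}

\subsection{Subdivision and Blocked Pairs}

Enlarge the set of positions to
\[
    T=\{0\}\cup\Bigl\{1,\,1+\tfrac1N,\,1+\tfrac2N,\ldots,6\Bigr\}.
\]
Let $C_r=\{t_r:t\in T\}$ and $C^*=C_0\cup C_1\cup C_2$, so that $|C^*|=15N+6$.
An interval with subscript $r$ denotes the members of $C_r$ with positions in that interval.

To sample a ranking of $C^*$, sample a ranking of the anchors and an independent uniform $U\in\{0,\frac1N,\ldots,\frac{N-1}{N}\}$.
Round each position $t$ to $\hat t=\lfloor t+U\rfloor$.
Replace each anchor $x_r$ by the candidates $t_r$ with $\hat t=x$, listed in increasing order of position.

Rounding is monotone and satisfies $\lfloor t\rfloor\le\hat t\le\lceil t\rceil$.
A forward pair is rounded either to a forward pair of anchors or to a single anchor, and in the latter case it is not reversed.
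Consequently,
\begin{equation}
    \ell(x_r,t_{r'})=\mathbb E_U\bigl[\ell(\hat x_r,\hat t_{r'})\bigr]
    \qquad\text{for every forward pair }(x_r,t_{r'}).
    \label{eq:average}
\end{equation}
In particular, every forward pair has length at most $q$, and its opposite has length at least $1-q$.
For $1\le t<6$, exactly one value of $U$ rounds $t$ and $t+\frac1N$ differently.
They are then rounded to consecutive integers in $[1,6]$, so Lemma~\ref{lem:anchors} gives
\begin{equation}
    \ell\bigl(t_r,(t+\tfrac1N)_r\bigr)=\frac qN.
    \label{eq:small-step}
\end{equation}

Arrange $C^*$ in a directed cycle that visits $C_0,C_1,C_2$ in turn, each in increasing order of position.
The cycle has three kinds of edges.
To each we assign disjoint sets $K\ni i$ and $J\ni j$ and a number $s$.
\begin{center}
\begin{tabular}{cllll}
    \toprule
    case & edge $(i,j)$ & $K$ & $J$ & $s$\\
    \midrule
    1 & $(t_r,(t+\frac1N)_r)$, $1\le t<6$ & $[0,t]_r$ & $(t,6]_r\cup C_{r+1}$ & $q$\\
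    2 & $(6_{r-1},0_r)$ & $(5,6]_{r-1}$ & $[0,3]_r$ & $p$\\
    3 & $(0_r,1_r)$ & $(4,6]_{r-1}\cup\{0_r\}$ & $[1,2]_r$ & $p$\\
    \bottomrule
\end{tabular}
\end{center}
The next lemma shows that $K$ contains all admissible proxies and that $J$ blocks the edge.

\begin{lemma}\label{lem:cuts}
In each of the three cases:
\begin{enumerate}
    \item[(a)] $w_{ij}>\mu w_{ki}$ for every $k\in C^*\setminus K$;
    \item[(b)] $\ell(k,b)\le s$ for every $k\in K$ and $b\in J$;
    \item[(c)] $\ell(j,a)\ge\sqrt2\,s$ for every $a\in C^*\setminus J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We evaluate forward pairs using \eqref{eq:average} and Lemma~\ref{lem:anchors}.
Every other pair of distinct candidates has length at least $1-q$, which exceeds both $p$ and $q$.
We use \eqref{eq:ratios} throughout.

\emph{Case 1.}
If $k\notin K$ and $(k,i)$ is forward, then $k\in C_{r-1}$.
Since $i$ is never rounded to $0_r$, we have $\ell(k,i)\ge p$.
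Thus, $w_{ki}\le1-p=1/\sqrt2$ for all $k\notin K$.
Equations \eqref{eq:small-step} and \eqref{eq:mu} give $w_{ij}=1-q/N>\mu/\sqrt2$, proving (a).
Every pair in $K\times J$ is forward, which proves (b).
For $a\notin J$, the pair $(a,j)$ is forward, so $\ell(j,a)\ge1-q=\sqrt2\,q$.

\emph{Case 2.}
No exceptional pair in Lemma~\ref{lem:anchors} ends at position $6$, and no candidate outside $K$ is rounded to $i=6_{r-1}$.
Hence $\ell(k,i)\ge q$ for all $k\notin K$.
Part (a) follows from $w_{ki}\le1-q$ and $w_{ij}=1-\delta=\sqrt2(1-q)$.
Members of $K$ are rounded to $5_{r-1}$ or $6_{r-1}$, and members of $J$ to one of $0_r,\ldots,3_r$.
All the resulting pairs have length at most $p$, proving (b).
If $a\notin J$ and $(j,a)$ is forward, then $a\in(3,6]_r\cup C_{r+1}$, and $\ell(0_r,a)=q=\sqrt2\,p$.

\emph{Case 3.}
If $k\notin K$ and $(k,i)$ is forward, then $k\in[0,4]_{r-1}$, and $\ell(k,0_r)=q$.
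Thus, $w_{ki}\le1-q$ for all $k\notin K$.
Part (a) follows because $w_{ij}=1-\gamma>1-\delta=\sqrt2(1-q)$.
Members of $K$ are rounded to one of $4_{r-1},5_{r-1},6_{r-1},0_r$, and members of $J$ to $1_r$ or $2_r$.
All the resulting pairs have length at most $p$, proving (b).
If $a\notin J$ and $(j,a)$ is forward, then $a\in(2,6]_r\cup C_{r+1}$, and $\ell(1_r,a)=q=\sqrt2\,p$.
\end{proof}

\subsection{Proof of the Lower Bound}

It remains to add the costly candidates without unblocking the cycle.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Add a set $S$ of $m-15N-6\ge1$ candidates, and let $q^*=1/(1+\mu)$.
Since $\mu<\sqrt2$, we have $q^*>q$.
Independently of the ranking of $C^*$, place all of $S$ at the top with probability $q^*$ and at the bottom otherwise.
Inside $S$, use a fixed order or its reverse with equal probability.
For $z\in S$ and $c\in C^*$,
\begin{equation}
    w_{zc}=q^*,\qquad w_{cz}=1-q^*=\mu q^*.
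    \label{eq:extra}
\end{equation}

Consider an edge $(i,j)$ of the cycle, with its sets $K$ and $J$.
It is a forward pair, so $w_{ij}\ge1-q>\mu q^*$.
Together with Lemma~\ref{lem:cuts}(a), this gives
\begin{equation}
    w_{ij}>\mu w_{ki}\qquad\text{for all }k\in C\setminus K.
    \label{eq:strict-one}
\end{equation}
Set $J'=J\cup S$ in case~1 and $J'=J$ in the other cases.
We claim that
\begin{equation}
    \min_{a\in C\setminus J'}w_{aj}>\mu\max_{b\in J',\,k\in K}w_{bk}.
    \label{eq:strict-two}
\end{equation}
In case~1, Lemma~\ref{lem:cuts} and \eqref{eq:extra} bound the left side below by $1-q$ and the right side above by $\mu q^*=1-q^*$.
In the other cases, they bound the left side below by $q=\sqrt2\,p$ and the right side above by $\mu p$.
This proves the claim.

The conditions \eqref{eq:strict-one} and \eqref{eq:strict-two} are finitely many strict inequalities, and both sides depend continuously on the probabilities of the six anchor rankings.
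They remain true if we replace $\delta$ by a sufficiently close rational $\delta'$ and $\gamma$ by $(1-3\delta')/4$.
This change does not affect any weight involving $S$.
All ranking probabilities are now rational, so they describe a finite profile.

In this profile, \eqref{eq:strict-one} gives $K_\mu(i,j)\subseteq K$, and \eqref{eq:strict-two} shows that $(i,j)$ is $\mu$-blocked.
Every member of $C^*$ is the head of a cycle edge and is therefore $\mu$-blocked.
On the other hand, each $z\in S$ satisfies $w_{iz}\le\mu w_{zi}$ for all $i\ne z$.
The graph $G_\mu(z,i)$ then contains the arc $z\to i$, so $P_\mu(W)=S$.
This proves the first assertion.

Now let $1\le\lambda<\mu$.
The members of $C^*$ remain blocked.
For $z\in S$ and any $i\in C^*$, equation \eqref{eq:extra} gives $K_\lambda(i,z)\subseteq C^*$, and the partition $C^*\sqcup S$ satisfies \eqref{eq:blocked} because $\mu q^*>\lambda q^*$.
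This proves the second assertion.

Finally, we use the standard two-candidate line metric \cite{ABEPS}.
Put $C^*$ at $0$ and $S$ at $2$.
Put the voters who rank $S$ at the top at $1$, and all other voters at $0$.
These locations are consistent with the profile.
The average cost is $q^*$ for a member of $C^*$ and $q^*+2(1-q^*)=(1+2\mu)q^*$ for a member of $S$.
\end{proof}

In this election, the candidates that satisfy Lemma~\ref{lem:crtw} against all rivals with the smallest possible parameter are also exactly the members of $S$.
Electing the candidate with the best guarantee from that lemma therefore has the same limit of $1+2\sqrt2$ as using paths.

\section{A Matching Bound for $m$ Candidates}\label{sec:upper}

The construction needs $O(1/\varepsilon)$ candidates to exclude the parameter $\sqrt2-\varepsilon$.
We now show that this many are necessary.

\begin{theorem}\label{thm:upper}
Every preference profile with $m\ge2$ candidates has a $\lambda$-path-unblanketed candidate for $\lambda=\sqrt2-\frac1{80m}$.
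\end{theorem}

\begin{corollary}\label{cor:rate}
For every $m\ge2$,
\[
    \sqrt2-\frac{18}{m}\le\lambda_m\le\sqrt2-\frac1{80m}.
\]
Every adaptive rule has distortion between $1+2\sqrt2-\frac{36}{m}$ and $1+2\sqrt2-\frac1{40m}$ on $m$ candidates.
\end{corollary}

Fix the value of $\lambda$ in Theorem~\ref{thm:upper}, and set
\[
    \beta=\frac1{1+\lambda},\qquad
    \kappa=1-\frac\lambda2,\qquad
    \eta=1-\frac{\lambda^2}{2},\qquad
    \tau=1-\lambda+\lambda^{-2}.
\]
Since $1.407<\lambda<\sqrt2$ and $0<\eta\le\frac{\sqrt2}{80m}$, we have
\begin{equation}
    0.29<\kappa<\lambda^{-3}<\beta<\tfrac12<\lambda^{-2},
    \qquad \tau<0.1,
    \qquad m\eta<0.018.
    \label{eq:numbers}
\end{equation}
We will also use $\lambda\beta=1-\beta$ and $\lambda\kappa>\beta$.
The latter is equivalent to $(\lambda-1)(2-\lambda^2)>0$.

\subsection{Bad Cycles and Scales}

Suppose for contradiction that $P_\lambda(W)$ is empty.
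Each candidate is then the head of a bad pair, so the bad pairs contain a simple directed cycle $\Gamma$.
For a vertex $z$ of $\Gamma$, let $z^+$ be its successor, and call $h(z)=\ell(z,z^+)$ the \emph{step} at $z$.
We say that $k$ is \emph{admissible at $z$} if $k\in K_\lambda(z,z^+)$.

\begin{definition}[Domination]
A candidate $k$ \emph{dominates $j$ at scale $s$} if there is a set $J\subseteq C$, called a \emph{witness}, with $j\in J$ and $k\notin J$ such that
\[
    \ell(k,b)\le s\quad(b\in J),
    \qquad
    \ell(j,a)>\lambda s\quad(a\notin J).
\]
\end{definition}

Domination at scale $s$ gives $\ell(k,j)\le s$ and $\lambda s<1-\ell(k,j)$.
For every candidate $c$, it also gives
\begin{equation}
    \ell(j,c)\le\lambda s
    \quad\Longrightarrow\quad c\in J
    \quad\Longrightarrow\quad c\ne k\text{ and }\ell(k,c)\le s.
    \label{eq:nesting}
\end{equation}

\begin{lemma}\label{lem:dichotomy}
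Let $k,z$ be vertices of $\Gamma$.
If $k$ is admissible at $z$, then $k$ dominates $z^+$ at some scale.
Otherwise,
\begin{equation}
    h(z)<1-\lambda+\lambda\ell(k,z)=\eta+\lambda\bigl(\ell(k,z)-\kappa\bigr).
    \label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $k$ is admissible at $z$, and let $J$ be the set reachable from $z^+$ in $G_\lambda(z^+,k)$.
Since $(z,z^+)$ is bad, $k\notin J$.
No arc leaves $J$, so $\ell(z^+,a)>\lambda\ell(k,b)$ for all $b\in J$ and $a\notin J$.
Thus, $J$ is a witness for the scale $\max_{b\in J}\ell(k,b)$.

If $k$ is not admissible at $z$, then $k\ne z$ and $w_{zz^+}>\lambda w_{kz}$.
For $k\ne z^+$, this is the definition.
For $k=z^+$, it holds because $G_\lambda(z^+,z)$ has no arc $z^+\to z$.
Substituting $w_{zz^+}=1-h(z)$ and $w_{kz}=1-\ell(k,z)$ gives \eqref{eq:step}.
\end{proof}

We use the map $F$ of Lin and Wang~\cite[Lemma~4]{LW}.
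List the vertices of $\Gamma$ in order, beginning with $k$.
Let $z$ be the last one at which $k$ is admissible, and set $F(k)=z^+$.
Since $k$ is admissible at itself and inadmissible at its predecessor, $F(k)$ exists and differs from $k$.
By construction, $k$ is inadmissible at every vertex from $F(k)$ through the predecessor of $k$.
The triangle inequality now restricts the possible scales.

\begin{lemma}\label{lem:range}
Each vertex $k$ of $\Gamma$ dominates $F(k)$ at a scale $s$ with $\kappa\le s<\lambda^{-2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dichotomy}, $k$ dominates $j=F(k)$ at some scale $s$, with a witness $J$.
Since $k$ is inadmissible at $j$ and $h(j)\ge0$, inequality \eqref{eq:step} gives $\ell(k,j)>1-1/\lambda$.
It follows that $\lambda-1<\lambda s<1/\lambda$, which proves the upper bound.

Suppose that $s<\kappa$.
Follow $\Gamma$ from $j$ to the first vertex $a\notin J$, which occurs no later than $k$.
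At every vertex $z$ before $a$, the candidate $k$ is inadmissible and $\ell(k,z)<\kappa$.
Hence $h(z)<\eta$ by \eqref{eq:step}.
The triangle inequality \eqref{eq:triangle} gives $\ell(j,a)<m\eta<0.018$.
This contradicts $\ell(j,a)>\lambda s>\lambda-1>0.4$.
\end{proof}

Define a labeled digraph $D$ on the vertices of $\Gamma$.
Whenever $k$ dominates $j$ at a scale $s\in[\kappa,\lambda^{-2})$, include an arc $k\to j$ with label
\[
    \text{\emph{low} if }s\in[\kappa,\lambda^{-3}),\qquad
    \text{\emph{medium} if }s\in[\lambda^{-3},\tfrac12),\qquad
    \text{\emph{high} if }s\in[\tfrac12,\lambda^{-2}).
\]
Parallel arcs with different labels are allowed.
We first show that every closed walk in $D$ passes directly from a low arc to a high arc.
We then build a closed walk that never does so.

\subsection{Closed Walks}

The second half of the next proof is a version of the cyclic expansion argument of Lin and Wang~\cite[Lemma~7]{LW}.

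\begin{lemma}\label{lem:walks}
Every nonempty closed walk in $D$, read cyclically, has a low arc immediately followed by a high arc.
\end{lemma}

\begin{proof}
Say that a pair $(k,j)$ has \emph{type L} or \emph{type H} if the corresponding implication holds for every $c\in C$:
\begin{align*}
    \text{(L)}\qquad \ell(j,c)\le\beta&\quad\Longrightarrow\quad c\ne k\text{ and }\ell(k,c)\le\beta,\\
    \text{(H)}\qquad \ell(j,c)\le1-\beta&\quad\Longrightarrow\quad c\ne k\text{ and }\ell(k,c)<\tfrac12.
\end{align*}
Both relations are transitive, and taking $c=j$ shows that they are irreflexive.
By \eqref{eq:nesting}, an arc with scale in $[\kappa,\beta]$ has type L, and an arc with scale in $[\beta,\frac12)$ has type H.

Suppose that a closed walk violates the lemma.
For a medium or high arc $k\to j$ of scale $s$, implication \eqref{eq:nesting} gives
\begin{equation}
    \ell(j,c)\le\lambda^{-2}
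    \quad\Longrightarrow\quad c\ne k\text{ and }\ell(k,c)\le s<\lambda^{-2}.
    \label{eq:high}
\end{equation}
The arcs cannot all be high, since applying \eqref{eq:high} backwards around the walk, with $c$ its starting vertex, would give $c\ne c$.
Every maximal run of high arcs is therefore preceded by a medium arc.

Such a run and its preceding medium arc form a walk from some $k$ to some $j$.
We claim that $(k,j)$ has type H.
If $\ell(j,c)\le1-\beta<\lambda/2$, then \eqref{eq:nesting} applies to the last high arc, and the length from its tail to $c$ is less than $\lambda^{-2}$.
Applying \eqref{eq:high} backwards, ending with the medium arc, gives $c\ne k$ and $\ell(k,c)<\frac12$.

Replace each of these walks by its pair of endpoints.
All pairs on the resulting closed walk have type L or H.
By transitivity and irreflexivity, both types occur, and we may merge neighbors of the same type.
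We obtain candidates $x_a,y_a$, indexed by $a\in\mathbb Z_r$ for some $r\ge1$, such that $(x_a,y_a)$ has type L and $(y_a,x_{a+1})$ has type H.

Write $a\rhd b$ if $y_a\ne y_b$ and $\ell(y_a,y_b)<\frac12$.
This relation is asymmetric.
Since $\ell(x_1,y_1)\le\beta$, applying (H) to $(y_0,x_1)$ gives $0\rhd1$.
If $a\rhd b$, then $\ell(y_b,y_a)>\frac12$, and we obtain successively
\begin{align*}
    &\ell(x_{b+1},y_a)>1-\beta
        &&\text{by the contrapositive of (H) for }(y_b,x_{b+1}),\\
    &x_a\ne x_{b+1}\text{ and }\ell(x_a,x_{b+1})\le\beta
        &&\text{by (L) for }(x_a,y_a),\\
    &\ell(y_{b+1},x_a)>\beta
        &&\text{by the contrapositive of (L) for }(x_{b+1},y_{b+1}),\\
    &a-1\rhd b+1
        &&\text{by (H) for }(y_{a-1},x_a).
\end{align*}
Between consecutive lines, we used that opposite lengths sum to one.
Starting from $0\rhd1$ and repeating this implication $r-1$ times gives $1\rhd0$, a contradiction.
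\end{proof}

\subsection{Finding a Medium Arc}

After a low arc $u\to F(u)$, the cycle stays close to $u$ for some distance while $u$ is inadmissible.
Its steps must therefore be short.
We use this restriction to find a medium arc.

\begin{lemma}\label{lem:medium}
If $D$ has a low arc $u\to F(u)$, then it has a walk from $F(u)$ consisting of zero or more low arcs followed by one medium arc.
\end{lemma}

\begin{proof}
Let $J$ be a witness for the low arc.
Let $R$ be the maximal run of consecutive vertices of $\Gamma$ that starts at $F(u)$ and stays in $J$.
This run ends before $u$, so $u$ is inadmissible throughout $R$.
By \eqref{eq:step},
\begin{equation}
    \ell(u,z)<\lambda^{-3}
    \quad\text{and}\quad h(z)<\tau
    \qquad(z\in R).
    \label{eq:run}
\end{equation}
Let $y$ be the last vertex of $R$ reachable from $F(u)$ by zero or more low arcs.
Suppose for contradiction that no medium arc leaves $y$.

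Low arcs have type L.
Thus, $\ell(y,c)\le\beta$ implies $\ell(F(u),c)\le\beta$, which implies $c\in J$ by \eqref{eq:nesting}.
In particular, $\ell(y,u)>\beta>\kappa$.
Set $z_0=y$ and $z_{t+1}=z_t^+$, and let $t_1$ be the first index with $\ell(y,z_{t_1+1})>\kappa$.
Then $t_1<m$, and $z_0,\ldots,z_{t_1}$ all belong to $R$.

Call an index $t\in\{0,\ldots,t_1\}$ \emph{marked} if $\ell(y,z_t)\le\tau$ or if $y$ dominates $z_t$ at a scale less than $\kappa$.
The index $0$ is marked.
Let $t_0$ be the last marked index.
We claim that
\begin{equation}
    t_0\le t<t_1\text{ and $y$ is admissible at }z_t
    \quad\Longrightarrow\quad \ell(u,z_{t+1})<\kappa.
    \label{eq:reset}
\end{equation}
For such a $t$, the candidate $y$ dominates $z_{t+1}$ at some scale $s$, with a witness $J'$.
Since $t+1$ is unmarked, $s\ge\kappa$.
The choice of $y$ excludes a low scale, and our assumption excludes a medium scale.
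Hence $s\ge\frac12$.
Since $t+1$ is unmarked, we also have $\ell(y,z_{t+1})>\tau$, so
\[
    s<\frac{1-\tau}{\lambda}=1-\lambda^{-3}<\ell(y,u),
\]
where the last inequality follows from \eqref{eq:run}.
Therefore, $u\notin J'$ and $\ell(z_{t+1},u)>\lambda s\ge\lambda/2$.
This proves \eqref{eq:reset}.

We next bound $\Lambda=\sum_{t=t_0}^{t_1}h(z_t)$.
At each index where $y$ is inadmissible, \eqref{eq:step} and $\ell(y,z_t)\le\kappa$ give $h(z_t)<\eta$.
These indices contribute at most $m\eta$.
The first index in the sum where $y$ is admissible, if there is one, contributes less than $\tau$ by \eqref{eq:run}.
For each later such index $t$, let $t'$ be the previous one.
Implication \eqref{eq:reset} for $t'$ and the triangle inequality give $\ell(u,z_t)<\kappa+(t-t'-1)\eta$.
Since $u$ is inadmissible at $z_t$, inequality \eqref{eq:step} yields
\[
    h(z_t)<\eta+\lambda(t-t'-1)\eta\le\lambda(t-t')\eta.
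\]
The differences $t-t'$ sum to at most $m$.
By \eqref{eq:numbers}, we conclude that
\[
    \ell(z_{t_0},z_{t_1+1})\le\Lambda\le\tau+(1+\lambda)m\eta<0.144.
\]

Finally, we show that $\ell(y,z_{t_0})<0.144$.
This is immediate if $\ell(y,z_{t_0})\le\tau$.
Otherwise, since $t_0$ is marked, $y$ dominates $z_{t_0}$ at a scale $s<\kappa$.
The witness cannot contain $z_{t_1+1}$, because $\ell(y,z_{t_1+1})>\kappa$.
Hence $\ell(y,z_{t_0})\le s\le\lambda s<\ell(z_{t_0},z_{t_1+1})<0.144$.
In either case,
\[
    0.29<\kappa<\ell(y,z_{t_1+1})\le\ell(y,z_{t_0})+\ell(z_{t_0},z_{t_1+1})<0.288,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $P_\lambda(W)$ is empty, and construct $\Gamma$ and $D$ as above.
We assign a nonempty walk in $D$ to each vertex $k$.
It begins with an arc $k\to F(k)$ supplied by Lemma~\ref{lem:range}.
If this arc is low, we append the walk from Lemma~\ref{lem:medium}.
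Each assigned walk ends with a medium or high arc, and none has a low arc immediately followed by a high arc.
Starting anywhere, concatenate the assigned walks until a starting vertex repeats.
The closed walk between its two occurrences contradicts Lemma~\ref{lem:walks}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The upper bounds follow from Theorem~\ref{thm:upper} and the cost guarantee for $P_\lambda(W)$.
For $m\le43$, we have $\sqrt2-18/m<1$.
The lower bounds then follow from $\lambda_m\ge1$ and the lower bound of $3$ for deterministic rules \cite{ABEPS}.

For $m\ge44$, take $N=\lfloor(m-7)/15\rfloor\ge2$.
Then $N\ge(m-21)/15\ge m/30$, so $(2-\sqrt2)/N<18/m$.
We can therefore apply Theorem~\ref{thm:lower} with a rational $\mu\ge\sqrt2-18/m$.
The resulting profile has $\lambda(W)=\mu$.
Every adaptive rule elects a member of $S$, whose cost is $1+2\mu$ times the optimum.
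\end{proof}

\section{Limits of the Linear Programs}\label{sec:lp}

Call a matrix with entries in $[0,1]$ \emph{reciprocal} if $w_{ab}+w_{ba}=1$ for all $a,b$.
The definitions of lengths, bad pairs, and blocked pairs apply to these matrices, although \eqref{eq:triangle} may fail.
For $m\in\{5,6\}$, Lin and Wang~\cite[Section~4]{LW} exclude bad cycles with at most $m$ vertices by linear programs whose variables range over reciprocal matrices.
Their parameter is the root $\rho\approx1.1673$ of $\rho^5=\rho+1$.
A reciprocal matrix with a $\lambda$-bad cycle gives a solution with positive slack to one of the programs with parameter $\lambda$.
The next theorem therefore shows that these programs cannot go below $\rho$ for any $m\ge5$, or below $\sqrt2$ for any $m\ge12$.

\begin{theorem}\label{thm:lp}
There is a reciprocal $m\times m$ matrix with a directed cycle of $\lambda$-blocked pairs through all candidates in each of the following cases:
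\begin{enumerate}
    \item $m=5$ and $1\le\lambda<\rho$;
    \item $m=12$ and $1\le\lambda<\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first case, let $C=\mathbb Z_5$ and $\alpha=\rho^{-4}=\rho/(1+\rho)$, so that $\alpha=\rho(1-\alpha)$.
Set
\[
    w_{t,t+1}=\rho^t\alpha\quad(t=0,\ldots,4),
    \qquad
    w_{02}=w_{03}=w_{31}=w_{41}=w_{42}=\alpha.
\]
For $t\in\{1,2,3,4\}$, we have $w_{t,t+1}=\rho\max_{k\ne t}w_{kt}$.
Thus, $K_\lambda(t,t+1)=\{t\}$, and $I=\{t\}$ satisfies \eqref{eq:blocked}.
For the remaining edge, $K_\lambda(0,1)=\{0,4\}$.
With $J=\{1,2\}$, the two sides of \eqref{eq:blocked} are $\alpha$ and $\lambda(1-\alpha)<\alpha$.

For the second case, use candidates $t_r$ with $t\in\{0,1,2,3\}$ and $r\in\mathbb Z_3$.
Define $p$, $q$, forward pairs, and the cycle through the three groups as in Section~\ref{sec:lower}.
Fix $0<\varepsilon<1-\lambda/\sqrt2$, so $\varepsilon<p$.
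Give each forward pair length $q$, except that
\begin{gather*}
    \ell(0_r,1_r)=\ell(1_r,2_r)=\ell(2_r,3_r)=\varepsilon,
    \qquad \ell(2_r,0_{r+1})=\ell(3_r,0_{r+1})=0,\\
    \ell(0_r,2_r)=p,
    \qquad \ell(x_r,t_{r+1})=p\quad(x\in\{2,3\},\ t\in\{1,2\}).
\end{gather*}
Every cycle edge $(i,j)$ has $w_{ij}\ge1-\varepsilon>\lambda(1-p)$.
Each admissible proxy $k$ therefore satisfies $\ell(k,i)<p$.
The table lists these possible proxies, a set $J$, a lower bound on the left side of \eqref{eq:blocked}, and an upper bound on its right side.
\begin{center}
\begin{tabular}{lllcc}
    \toprule
    edge & possible proxies & $J$ & left & right\\
    \midrule
    $(0_r,1_r)$ & $2_{r-1},3_{r-1},0_r$ & $\{1_r,2_r\}$ & $q$ & $\lambda p$\\
    $(1_r,2_r)$ & $0_r,1_r$ & $2_r$, $3_r$, and group $r+1$ & $1-q$ & $\lambda q$\\
    $(2_r,3_r)$ & $1_r,2_r$ & $3_r$ and group $r+1$ & $1-q$ & $\lambda q$\\
    $(3_r,0_{r+1})$ & $2_r,3_r$ & $\{0_{r+1}\}$ & $\varepsilon$ & $0$\\
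    \bottomrule
\end{tabular}
\end{center}
By \eqref{eq:ratios}, the left entry exceeds the right entry in every row.
\end{proof}

Neither matrix comes from a preference profile.
The first has $\ell(3,0)>\ell(3,4)+\ell(4,0)$, and the second has $\ell(3_0,1_1)>\ell(3_0,0_1)+\ell(0_1,1_1)$.
Thus, Theorem~\ref{thm:lp} limits the method, and does not determine $\lambda_5$ or $\lambda_{12}$.

\section{Conclusion}\label{sec:conclusion}

The constant $\sqrt2$ of Lin and Wang is the smallest parameter that works for the Path-Unblanketed Set rule in all elections.
Requiring the weights to come from rankings lowers the optimal parameter for $m$ candidates by only $\Theta(1/m)$.
The limit is unchanged if paths are replaced by the full condition of Charikar et al., or if each inequality in that condition may use every admissible proxy.

A better general guarantee therefore needs a cost comparison that succeeds on some blocked pairs.
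Our examples do not exclude comparisons that offset a violated inequality against slack in another partition, that draw on inadmissible proxies, or that use the structure of rankings within the cost estimate itself.
It would also be interesting to find the exact values of $\lambda_m$ for small $m$, and to decide whether $m(\sqrt2-\lambda_m)$ converges.

\section*{AI Use Statement}
The results and text of this paper were produced by an AI system.
The proofs use no computer search and have not been machine-verified.

\begin{thebibliography}{99}

\bibitem{ABEPS}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem{CFHRWY}
Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye.
Stable voting rules on the edge of optimal metric distortion.
arXiv:2609.08259, 2026.

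\bibitem{CGRW}
Z.~Cai, D.~D.~Gao, P.~Ramakrishnan, and K.~Wang.
Distortion of metric voting with bounded randomness.
arXiv:2602.08871, 2026.

\bibitem{CRTW}
M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang.
Metric distortion for tournament voting and beyond.
In \emph{EC}, 2025. arXiv:2505.13630.

\bibitem{CRWW}
M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu.
Breaking the metric voting distortion barrier.
\emph{Journal of the ACM}, 71(6), 2024.

\bibitem{GHS}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{FOCS}, 2020.

\bibitem{GKM}
A.~Goel, A.~K.~Krishnaswamy, and K.~Munagala.
Metric distortion of social choice rules: Lower bounds and fairness properties.
In \emph{EC}, 2017.

\bibitem{KK}
F.~E.~Kizilkaya and D.~Kempe.
Plurality Veto: A simple voting rule achieving optimal metric distortion.
In \emph{IJCAI}, 2022.

\bibitem{LW}
J.~Lin and C.~Wang.
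Improved metric distortion bounds for deterministic weighted-tournament voting rules.
arXiv:2608.15247, 2026.

\bibitem{McG}
D.~C.~McGarvey.
A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 21(4):608--610, 1953.

\bibitem{MW}
K.~Munagala and K.~Wang.
Improved metric distortion for deterministic social choice rules.
In \emph{EC}, 2019.

\bibitem{Ye}
Q.~Ye.
Half veto, half maximal lottery, five-halves distortion.
arXiv:2608.21202, 2026.

\end{thebibliography}

\end{document}
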